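# How much sparsity survives orthogonalization on a smooth domain?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Legendre basis of the cube becomes badly conditioned when restricted to an irregular domain. Orthogonalizing it repairs the conditioning, at a possible cost in sparsity. This work asks: *among all orthonormal bases of the polynomial space, how much sparsity does the best one keep?* We answer this for fixed dimension $d\ge2$, smooth domains compactly contained in the open cube, and polynomials of tensor-product or total degree $N$. The smallest possible worst-case $s$-term error of a single Legendre polynomial has exact order $s^{-1/(d-1)}$ for $s$ up to a small multiple of $N^{(d-1)/2}$, and it falls superalgebraically beyond that scale. No orthogonalizing change of basis is bounded on $\ell^p$ uniformly in $N$ when $p\le 2(d-1)/(d+1)$. One construction is uniformly bounded for all larger $p\le2$, provided, when $d\ge3$, that the boundary has nowhere vanishing Gaussian curvature in the variables $\arccos y_k$.**

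## I. Introduction

Let $D\subset[-1,1]^d$, $d\ge2$, have positive measure, and let $\rho$ be the uniform probability measure on $D$. We consider the dictionary $\Phi=\{\phi_\iota:\iota\in\mathcal I\}\subset L^2_\rho(D)$ obtained by restricting $n=|\mathcal I|$ orthonormal Legendre polynomials of the cube to $D$ [1]–[3].

The $\ell^1$-recovery guarantee of Cardenas, Dexter, Moraga and Adcock [1] deteriorates with the Riesz bounds of $\Phi$. They therefore replace $\Phi$ by an orthonormal basis computed by QR factorization. They caution that this step can harm sparsity, and they order $\Phi$ by total degree to limit the harm. We ask whether any ordering, or any other method of orthogonalization, can avoid it.

An *orthogonalization* of $\Phi$ is any orthonormal basis $\Upsilon=\{\upsilon_j\}$ of its complex span in $L^2_\rho(D)$. We measure the loss of sparsity in two ways. The first is the error $\sigma_s(\phi_\iota;\Upsilon)$ of best $L^2_\rho(D)$-approximation by linear combinations of $s$ elements of $\Upsilon$. The second is the $\ell^p\to\ell^p$ norm of the matrix
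$$R_\Upsilon=(\langle\phi_\iota,\upsilon_j\rangle)_{j,\iota},$$
which sends coefficients in $\Phi$ to coefficients in $\Upsilon$.

The relevant geometry is that of
$$\Omega=\{x\in X:(\cos x_1,\dots,\cos x_d)\in D\},\qquad X=(0,\pi)^d .$$
We say that $D$ *has a curved patch* if, near some point of $X$, the set $\Omega$ is one side of a smooth hypersurface with nonzero Gaussian curvature. We call $D$ a *smooth interior domain* if it is a domain with $C^\infty$ boundary and $\overline D\subset(-1,1)^d$. Every smooth interior domain has a curved patch, at a point of $\overline\Omega$ farthest from the origin.

Implied constants may depend on $D$, $d$ and the exponents $p,M,\varepsilon$. They never depend on $N$, $s$, $\iota$ or $\Upsilon$. We set
$$s_N=N^{(d-1)/2},\qquad p_*=\frac{2(d-1)}{d+1},\qquad e(p)=\frac{d-1}{2}\Big(\frac1{p_*}-\frac1p\Big).$$

## II. Main Results

**Case (i): single dictionary elements.** The lower bound allows $\Upsilon$ to be nonorthogonal and nonpolynomial. Recall that $\Upsilon$ has Riesz bounds $a,b$ if $a\|z\|_2^2\le\|\sum_j z_j\upsilon_j\|^2\le b\|z\|_2^2$ for all $z$.

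*Theorem 2.1 (Unavoidable loss of sparsity):* Suppose that $D$ has a curved patch. Let $\Upsilon$ be a Riesz basis, with $\kappa=b/a$, of a closed subspace of $L^2_\rho(D)$ that contains $\phi_\iota$ for all $\iota\in F=\{0,\dots,N\}^d$. There is $c>0$, depending only on $D$, such that
$$\frac1{|F|}\sum_{\iota\in F}\sigma_s(\phi_\iota;\Upsilon)^2\gtrsim\kappa^{-\frac{d+1}{d-1}}\,s^{-\frac2{d-1}},\qquad 1\le s\le c\,\kappa^{-\frac{d+1}{2}}s_N .$$

This covers Gram–Schmidt in every ordering, for every index set containing $F$, including hyperbolic crosses of large enough order. It also covers the shell $\{1/4\le\|y\|_2\le1\}$ used in [1]. Indeed, $\sum_k\cos^2x_k$ has Hessian $\operatorname{diag}(2-4y_k^2)$, which is positive definite on the inner sphere.

For the remaining results, let $\mathcal I_N=N\Gamma\cap\mathbb Z^d$, where $\Gamma$ is either $[0,1]^d$ (tensor product) or the unit simplex (total degree).

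*Theorem 2.2 (Optimal orthogonalization):* Let $D$ be a smooth interior domain and $\mathcal I=\mathcal I_N$. There is an orthogonalization $\Upsilon_N$ of $\Phi$ such that, for every $M>0$ and $s\ge1$,
$$\max_{\iota\in\mathcal I_N}\sigma_s(\phi_\iota;\Upsilon_N)\lesssim s^{-\frac1{d-1}}\,(1+s/s_N)^{-M}.$$

Since $\mathcal I_N\supset\{0,\dots,\lfloor N/d\rfloor\}^d$, the two theorems give, for such $D$,
$$\inf_\Upsilon\max_{\iota\in\mathcal I_N}\sigma_s(\phi_\iota;\Upsilon)\asymp s^{-1/(d-1)},\qquad1\le s\le c\,s_N,$$
where the infimum is over orthogonalizations. They also show that this range of $s$ has the right order.

**Case (ii): compressible expansions.** For $0<p\le2$, Stechkin's inequality bounds the best $s$-term $\ell^2$-error of a sequence $z$ by
$$\sigma_s(z)\le s^{1/2-1/p}\|z\|_p. \tag{1}$$
A bound on $\|R_\Upsilon\|_{p\to p}$ therefore transfers this rate from $\Phi$ to $\Upsilon$.

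*Theorem 2.3 (Summability threshold):* Let $D$ be a smooth interior domain, $\mathcal I=\mathcal I_N$ with $N$ large, and $0<p\le2$.

(a) Every orthogonalization satisfies $\|R_\Upsilon\|_{p\to p}\gtrsim N^{-e(p)}$ if $p<p_*$, and $\|R_\Upsilon\|_{p\to p}\gtrsim\sqrt{\log N}$ if $p=p_*$.

(b) Suppose that $d=2$, or $p\le1$, or $\partial\Omega$ has nowhere vanishing Gaussian curvature. Then $\|R_{\Upsilon_N}\|_{p\to p}\lesssim1$ if $p>p_*$, and $\|R_{\Upsilon_N}\|_{p\to p}\lesssim N^{-e(p)+\varepsilon}$ for every $\varepsilon>0$ if $p\le p_*$.

The curvature condition holds for balls and shells centred at the origin with outer radius less than $1/\sqrt2$. Note that $p_*=2/3$ for $d=2$ and $p_*\ge1$ for $d\ge3$. Thus the $\ell^1$-norm of the coefficients can be controlled uniformly in $N$ on every planar smooth interior domain, and on no smooth interior domain in higher dimension.

We know of no earlier bounds for this problem. For $d=2$, the rate $s^{-1}$ is also the optimal rate for images with curved edges [4], [5]. That lower bound is an entropy argument over a class of edges. Here the boundary is fixed, the basis may be tailored to it, and each target is $1$-sparse in $\Phi$. Ortega-Cerdà [6] showed that balls have no Riesz basis of exponentials, whereas Theorem 2.1 constrains bases of arbitrary functions. Localized frames on balls were constructed in [7] to estimate eigenvalues of concentration operators.

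Several classical ideas enter the proofs. The lower bound combines a trace comparison in the spirit of Landau [8] with the Fourier decay behind Schwartz's counterexample to spectral synthesis [9]. The construction uses the parabolic cells of Bochner–Riesz theory [10] and Löwdin's symmetric orthogonalization [11]. Theorem 2.3(b) uses Bourgain–Demeter decoupling [12].

## III. Proofs

### A. Legendre functions

Let $u_k(x)=((k+\frac12)\sin x)^{1/2}P_k(\cos x)$ and $u_\iota=u_{\iota_1}\otimes\dots\otimes u_{\iota_d}$. These real functions form an orthonormal basis of $L^2(X)$. The map
$$f\mapsto|D|^{-1/2}f(\cos x)\prod_k(\sin x_k)^{1/2}$$
is unitary from $L^2_\rho(D)$ onto $L^2(\Omega)$ and sends each $\phi_\iota$ to the same constant multiple of $u_\iota|_\Omega$. We therefore work with $u_\iota$ in $L^2(\Omega)$. Write $\Xi_\iota=\{\xi\in\mathbb Z^d:|\xi_k|=\iota_k\text{ for all }k\}$.

*Lemma 3.1:* Let $X_0\subset X$ be compact.

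(a) On $X_0$ we have $u_\iota=\sum_{\xi\in\Xi_\iota}\beta_\xi(x)e^{i\xi\cdot x}$, where the $\beta_\xi$ have a common compact support and their derivatives of each order are uniformly bounded.

(b) Let $K(x,x')=\sum_{\iota\in F}u_\iota(x)u_\iota(x')$. For $x\in X_0$, $t>0$ and large $N$,
$$K(x,x)\gtrsim N^d,\qquad\int_{x'\in X,\ |x'-x|\ge t}K(x,x')^2\,dx'\lesssim N^{d-1}/t .$$

*Proof.* Stieltjes' formula [13] states that
$$P_k(\cos x)=\frac2\pi\operatorname{Im}\Big(e^{i(k+1)x}\int_0^1\frac{\tau^k\,d\tau}{\sqrt{1-\tau}\sqrt{1-\tau e^{2ix}}}\Big).$$
On compact subsets of $(0,\pi)$, the integral and each of its $x$-derivatives are $O((k+1)^{-1/2})$. Taking tensor products and inserting a cutoff gives (a).

For (b), first consider one variable. Laplace's formula
$$u_k(x)=\sqrt{2/\pi}\cos\big((k+\tfrac12)x-\tfrac\pi4\big)+O(1/k),$$
which holds uniformly on compact subsets [13, Thm. 8.21.2], gives $K(x,x)\asymp N$. The $u_k$ are uniformly bounded on $(0,\pi)$ [13, Thm. 7.3.3], so the Christoffel–Darboux formula gives $|K(x,x')|\lesssim|x-x'|^{-1}$. In $d$ variables, $|x-x'|\ge t$ forces one coordinate difference to be at least $t/\sqrt d$. Integration in that coordinate contributes $O(1/t)$, and each other coordinate contributes $O(N)$. ∎

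### B. Proof of Theorem 2.1

We first construct a weight that has mass of order $t$ in $\Omega$ but a much smaller Fourier transform.

*Lemma 3.2:* For small $t>0$ there is a real function $w$, supported in a fixed compact subset of $X$, with $|w|\lesssim1$ and $\int|w|\lesssim t$, such that:

- $w$ is negative only at points at distance $\gtrsim t$ from $\Omega$;
- $w\ge1$ on a set of measure $\asymp t$ at distance $\gtrsim t$ from the complement of $\Omega$;
- for every finitely supported $z$,
$$\Big|\int_X w\,\Big|\sum_\iota z_\iota u_\iota\Big|^2\Big|\lesssim t^{(d+1)/2}\|z\|_1^2. \tag{2}$$

*Proof.* Choose Euclidean coordinates centred on the curved patch in which $\Omega$ is locally $\{x_d>\gamma(x')\}$, with $\det\nabla^2\gamma\ne0$. Let $\chi\ge0$ be a smooth cutoff with small support, equal to $1$ near $x'=0$.

Choose a real $\eta\in C_c^\infty(\mathbb R)$ with $\eta\ge0$ on $[-1,\infty)$, $\eta\ge1$ on $[1,2]$, and vanishing moments of orders $0,\dots,d-1$. The moment conditions are met by adding a function supported in $(-2,-1)$. Put
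$$w(x)=\chi(x')\,\eta\big((x_d-\gamma(x'))/t\big).$$
All claims except (2) are immediate. We have
$$\widehat w(\zeta)=t\,\widehat\eta(t\zeta_d)\int\chi(x')e^{-i(\zeta'\cdot x'+\zeta_d\gamma(x'))}\,dx' .$$
By curvature, the integral is $O(|\zeta|^{-(d-1)/2})$ [14, Ch. VIII, Thm. 1]. Also $|\widehat\eta(\tau)|\lesssim\min(|\tau|^d,1)\le|\tau|^{(d-1)/2}$. Hence $\|\widehat w\|_\infty\lesssim t^{(d+1)/2}$.

By Lemma 3.1(a), each product $u_\iota u_{\iota'}$ agrees on $\operatorname{supp}w$ with a function whose Fourier transform has $L^1$-norm $O(1)$. Thus $|\int wu_\iota u_{\iota'}|\lesssim t^{(d+1)/2}$, which gives (2). ∎

Let $E$ be the closed span of $\Upsilon$ and $\{q_j\}\subset E$ the dual basis. Then $\sum_j|\langle g,q_j\rangle|^2\le a^{-1}\|g\|^2$ for $g\in L^2(\Omega)$, and the sum is at least $b^{-1}\|g\|^2$ for $g\in E$.

Set $A_{\iota j}=\langle u_\iota,q_j\rangle$ for $\iota\in F$. Split $A=A'+A''$, where $A'$ keeps the $s$ largest entries of each row. Then
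$$\sum_{\iota\in F}\sigma_s(u_\iota;\Upsilon)^2\ge aS,\qquad S:=\sum_{\iota,j}|A''_{\iota j}|^2 .$$
Define functions on all of $X$ from the columns by $h_j=\sum_{\iota\in F}A_{\iota j}u_\iota$, and define $h_j'$, $h_j''$ likewise. Orthonormality on $X$ gives $\sum_j\|h_j''\|_{L^2(X)}^2=S$.

Each column of $A$ has squared $\ell^2$-norm at most $\|q_j\|^2\le1/a$, and $A'$ has at most $s|F|$ nonzero entries. Applying (2) and Cauchy–Schwarz to each column yields
$$\sum_j\int w|h_j'|^2\le Ca^{-1}t^{(d+1)/2}s|F|. \tag{3}$$

On the other hand, $h_j(x)=\langle K(x,\cdot),q_j\rangle$ and $K(x,\cdot)|_\Omega\in E$. Therefore
$$b^{-1}k(x)\le\sum_j|h_j(x)|^2\le a^{-1}k(x),\qquad k(x):=\int_\Omega K(x,x')^2\,dx' .$$
Write $w=w_+-w_-$. Since $\int_XK(x,x')^2dx'=K(x,x)$, Lemmas 3.1(b) and 3.2 give
$$\int w_+k\ge ctN^d-CN^{d-1},\qquad\int w_-k\le CN^{d-1}.$$
Because $h_j'=h_j-h_j''$, we have pointwise
$$w|h_j'|^2\ge\tfrac12w_+|h_j|^2-2w_-|h_j|^2-2\|w\|_\infty|h_j''|^2 .$$
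Integrating, summing over $j$ and comparing with (3), we obtain
$$\frac{aS}{|F|}\ge\frac{ct}{\kappa}-C\Big(\frac1N+s\,t^{(d+1)/2}\Big).$$
Take $t=c_1(\kappa s)^{-2/(d-1)}$, with $c_1$ so small that Lemma 3.2 applies and $Cst^{(d+1)/2}\le ct/(4\kappa)$. For a small enough constant in the stated range of $s$, $N$ is large and $C/N\le ct/(4\kappa)$. Hence $aS/|F|\gtrsim t/\kappa$, as required. ∎

### C. A tight frame adapted to the boundary

From now on, $D$ is a smooth interior domain. We may assume that $N$ is large, since finitely many values of $N$ affect only the constants.

*Cells.* Choose a smooth function $r$ on $\mathbb R^d$, constant outside a compact set, with $\Omega=\{r>0\}$, $\partial\Omega=\{r=0\}$ and $\nabla r\ne0$ on $\partial\Omega$. Put $\delta=r+1/N$. On $\{\delta>0\}$ define the norms
$$|v|_x^2=\frac{|v|^2}{\delta(x)}+\frac{(\nabla r(x)\cdot v)^2}{\delta(x)^2}.$$
If $|x'-x|_x\le c_0$ with $c_0$ small, Taylor's theorem gives $\delta(x')\asymp\delta(x)$ and $|\nabla r(x')-\nabla r(x)|\lesssim\delta(x)^{1/2}$. Hence $|\cdot|_{x'}\asymp|\cdot|_x$, so these norms are slowly varying, uniformly in $N$.

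By [15, Thm. 1.4.10], the set $\{\delta>0\}$ has a boundedly overlapping cover by ellipsoids
$$E_\alpha=\{x:|x-x_\alpha|_{x_\alpha}<c_0\}=x_\alpha+L_\alpha B(0,1)$$
and a subordinate nonnegative partition of unity with uniformly bounded derivatives in the variables $L_\alpha^{-1}(x-x_\alpha)$. Dividing by the square root of the sum of squares gives windows $\chi_\alpha$ with the same bounds and $\sum\chi_\alpha^2=1$.

Say that $\alpha$ has *level* $t\in2^{\mathbb Z}$ if $t/2<\delta(x_\alpha)\le t$. Then $E_\alpha$ has one semi-axis $\asymp t$ and $d-1$ semi-axes $\asymp\sqrt t$, and it lies in $\{0<\delta\lesssim t\}$. Comparing volumes shows that there are $O(t^{-(d-1)/2})$ cells of level $t$, and that $O(1)$ of them meet any ball of radius $\sqrt t$.

We need almost no redundancy in the bulk of $\Omega$, so we modify the windows there. Fix a small $\tau>0$, to be chosen in Section III-D. Take smooth $\omega_0,\omega_1$ with $\omega_0^2+\omega_1^2=1$, supported in $\{r\ge\tau/2\}$ and $\{r\le\tau\}$ respectively. Replace each $\chi_\alpha$ by $\omega_1\chi_\alpha$ and discard the windows that vanish on $\Omega$. The remaining levels satisfy $1/N\lesssim t\lesssim\tau$.

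Next, take smooth functions whose squares sum to $1$, supported in the open cubes of side $(1+\tau)h$ centred on $h\mathbb Z^d$. Multiply them by $\omega_0$ and add the nonzero products to the windows, with level $1$. For small fixed $h$, the cubes used lie in $\Omega$ and their volumes sum to at most $(1+\tau)^d|\Omega|$. The full family, still denoted $\chi_\alpha$, satisfies $\sum\chi_\alpha^2=1$ on $\Omega$.

*Local bases.* To each window we attach a region $Q_\alpha\supset\Omega\cap\operatorname{supp}\chi_\alpha$, an orthonormal basis $\{e_{\alpha,m}\}_m$ of $L^2(Q_\alpha)$, and a linear map $\Lambda_\alpha$.

For a cube, or an ellipsoid contained in $\Omega$, take $Q_\alpha=x_\alpha+L_\alpha(-\pi,\pi)^d$. For a cube, $L_\alpha$ is the scalar for which $Q_\alpha$ is the cube itself. Use the normalized exponentials $e^{im\cdot L_\alpha^{-1}(x-x_\alpha)}$, $m\in\mathbb Z^d$, and set $\Lambda_\alpha=L_\alpha^{\mathsf T}$.

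Every other ellipsoid meets $\partial\Omega$ and so has level $\asymp1/N$. Choose Euclidean coordinates centred at a point of $E_\alpha\cap\partial\Omega$ in which $\Omega$ is locally $\{x_d>\gamma(x')\}$, with $\gamma(0)=0$ and $\nabla\gamma(0)=0$. For a large fixed $C_1$, let $Q_\alpha$ be the image of $(-\pi,\pi)^{d-1}\times(0,1)$ under
$$G_\alpha(z)=\Big(C_1N^{-1/2}z',\ \gamma(C_1N^{-1/2}z')+C_1N^{-1}z_d\Big).$$
This map has constant Jacobian. Use the normalized functions $e^{im'\cdot z'}P_{m_d}(2z_d-1)$, $m\in\mathbb Z^{d-1}\times\mathbb N_0$, and set $\Lambda_\alpha\zeta=(C_1N^{-1/2}\zeta',0)$.

In all cases $v_\alpha:=|Q_\alpha|\asymp t^{(d+1)/2}$ at level $t$. Put $\psi_{\alpha,m}=\chi_\alpha e_{\alpha,m}$. Since $\sum_\alpha\|\chi_\alpha f\|^2=\|f\|^2$, the map $Vf=(\langle f,\psi_{\alpha,m}\rangle)_{\alpha,m}$ is an isometry from $L^2(\Omega)$ into $\ell^2$.

*Lemma 3.3:* Let $\beta$ be $1$ or one of the amplitudes of Lemma 3.1(a) with $X_0=\overline\Omega$. For every even $M$ and every $\zeta\in\mathbb R^d$,
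$$|\langle\beta e^{i\zeta\cdot x},\psi_{\alpha,m}\rangle|\lesssim v_\alpha^{1/2}(1+|\zeta|/N)^M(1+|m-\Lambda_\alpha\zeta|)^{-M}.$$

*Proof.* For cells of the first kind, substitute $x=x_\alpha+L_\alpha z$ and integrate by parts.

For a cell meeting $\partial\Omega$, every derivative of $G_\alpha$ has tangential components $O(N^{-1/2})$ and last component $O(N^{-1})$. Hence $(\chi_\alpha\beta)\circ G_\alpha$ has uniformly bounded derivatives. After removing the factor $e^{i\Lambda_\alpha\zeta\cdot z}$, the function $(\chi_\alpha\beta e^{i\zeta\cdot x})\circ G_\alpha$ has derivatives of order at most $M$ bounded by $C(1+|\zeta|/N)^M$. It vanishes near the lateral faces of the box.

Integrate by parts $M/2$ times with the operator
$$1-\Delta_{z'}-\partial_{z_d}\,z_d(1-z_d)\,\partial_{z_d}.$$
There are no boundary terms, and the relevant eigenvalue is $1+|m'-(\Lambda_\alpha\zeta)'|^2+m_d(m_d+1)$. Cauchy–Schwarz completes the proof. ∎

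For $\iota\in\mathcal I_N$ and every $M$, it follows that
$$|\langle u_\iota,\psi_{\alpha,m}\rangle|\lesssim v_\alpha^{1/2}\sum_{\xi\in\Xi_\iota}(1+|m-\Lambda_\alpha\xi|)^{-M}. \tag{4}$$
Let $V_t$ keep the coordinates of $V$ of level $t$. Summing (4) over the cells of that level gives
$$\|V_tu_\iota\|_p\lesssim t^{\frac{d+1}4-\frac{d-1}{2p}}=t^{e(p)},\qquad0<p\le2. \tag{5}$$

### D. Proof of Theorem 2.2

*Step 1: selecting $n$ frame elements.* Let $\Gamma^\pm$ be the union of the $2^d$ coordinate reflections of $\Gamma$, and define
$$J=\{(\alpha,m):\operatorname{dist}(m,\Lambda_\alpha(N\Gamma^\pm))\le\sqrt N\}.$$
Since $\sum v_\alpha\lesssim1$, (4) shows that the coordinates of $Vu_\iota$ outside $J$ have $\ell^2$-norm $O(N^{-M})$ for every $M$.

We claim that $|J|\le n$. A cube contributes $(1+o(1))v_\alpha(2\pi)^{-d}2^d|\Gamma|N^d$ indices. As $n=(1+o(1))|\Gamma|N^d$, the cubes together contribute at most
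$$(1+o(1))(1+\tau)^d\,\pi^{-d}|\Omega|\,n .$$
For an ellipsoid of level $t\gtrsim1/N$, one singular value of $\Lambda_\alpha$ is $O(t)$ and the others are $O(\sqrt t)$. It therefore contributes $O((Nt+\sqrt N)(N\sqrt t)^{d-1})$ indices. Summing over cells and levels gives
$$O(\tau N^d+N^{d-1/2}\log N),$$
with a constant independent of $\tau$. Since $|\Omega|<\pi^d$, the claim holds for small fixed $\tau$ and large $N$. Enlarge $J$ so that $|J|=n$.

*Step 2: orthogonalizing.* Let $E=\operatorname{span}\{u_\iota|_\Omega:\iota\in\mathcal I_N\}$, which has dimension $n$. Define the contraction $T:E\to\mathbb C^J$ by $Tf=(Vf)|_J$. Since the dimensions agree, it has a polar decomposition $T=U|T|$ with $U$ unitary. Let $\Upsilon_N$ be the image under $U^*$ of the standard basis of $\mathbb C^J$. This is an orthogonalization of $\Phi$, and the coefficient vector of $f\in E$ is $Uf$.

Because $0\le|T|\le I$, we have $(I-|T|)^2\le I-|T|^2$. Thus $\|Uf-Tf\|_2^2\le\|f\|^2-\|Tf\|_2^2$, and Step 1 gives
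$$\|Uu_\iota-Tu_\iota\|_2\lesssim N^{-M}\quad\text{for every }M. \tag{6}$$

*Step 3: the error bound.* The error vanishes for $s\ge n$. By (6), it is therefore enough to bound $\sigma_s(Vu_\iota)$. Fix $p<\min(1,p_*)$, so that $e(p)<0$.

If $s\le s_N$, put $t_0=s^{-2/(d-1)}$. By (5), the levels below $t_0$ have total $\ell^2$-norm $O(t_0^{1/2})$. The other levels have total $\ell^p$-norm $O(t_0^{e(p)})=O(s^{1/p-1/p_*})$. Since $1/p_*-1/2=1/(d-1)$, (1) gives $\sigma_s(Vu_\iota)\lesssim s^{-1/(d-1)}$.

If $s>s_N$, we use that all levels are $\gtrsim1/N$. Then $\|Vu_\iota\|_p\lesssim s_N^{1/p-1/p_*}$, and (1) gives
$$\sigma_s(Vu_\iota)\lesssim s^{-1/(d-1)}(s/s_N)^{1/p_*-1/p}.$$
Taking $p$ small enough completes the proof. ∎

### E. Proof of Theorem 2.3

*Part (a).* For $p<p_*$, apply (1) to the columns of $R_\Upsilon$ and use Theorem 2.1 with $s\asymp s_N$.

For $p=p_*$, let $z^*$ be the decreasing rearrangement of the moduli of a column $z$. Since $(2-p)/p=2/(d-1)$ and $i^{1/p}z_i^*\le\|z\|_p$,
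$$\sum_{l\ge0}2^{\frac{2l}{d-1}}\sigma_{2^l}(z)^2\lesssim\sum_ii^{\frac2{d-1}}(z_i^*)^2\le\|z\|_p^2 .$$
Average over $\iota\in\{0,\dots,\lfloor N/d\rfloor\}^d$. By Theorem 2.1, $\gtrsim\log N$ of the terms on the left have average $\gtrsim1$.

*Part (b).* By (6), we may replace $R_{\Upsilon_N}$ by the matrix with columns $Tu_\iota$. For $p\le1$, its norm is the largest $\ell^p$-norm of a column, so (5) gives the result. For $p=2$, it is uniformly bounded by orthonormality on $X$. When $d=2$ we have $p_*<1$, and Riesz–Thorin interpolation covers $1<p<2$.

It remains to treat $d\ge3$ and $1<p<2$ under the curvature hypothesis. We use the following form of [12, Thm. 1.1]. Let $2(d+1)/(d-1)\le q<\infty$. Let the functions $g_\alpha$ be supported in sets of diameter $O(\sqrt t)$ within distance $O(t)$ of $\partial\Omega$, with each ball of radius $\sqrt t$ meeting $O(1)$ of these sets. Then
$$\Big\|\sum_\alpha\widehat{g_\alpha}\Big\|_q\lesssim t^{\frac dq-\frac{d-1}2-\varepsilon}\Big(\sum_\alpha\|\widehat{g_\alpha}\|_q^q\Big)^{1/q}. \tag{7}$$
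The statement in [12] concerns the boxes of a cover. The form (7) follows by splitting the supports into $O(1)$ well-separated families. For $t\asymp1$, (7) follows from the triangle inequality.

First let $1<p\le p_c:=2(d+1)/(d+3)$, and let $q$ be the conjugate exponent. Fix $f=\sum_{\iota\in\mathcal I_N}c_\iota u_\iota$ and a vector $\lambda$ supported on the indices in $J$ of level $t$. Put $g_\alpha=\sum_m\lambda_{\alpha,m}\psi_{\alpha,m}$ and $g=\sum_\alpha g_\alpha$, both extended by zero outside $\Omega$.

By Lemma 3.1(a), on $\Omega$ we have $f=\int H(\zeta)e^{i\zeta\cdot x}d\zeta$, where
$$|H(\zeta)|\lesssim\sum_\iota|c_\iota|\sum_{\xi\in\Xi_\iota}(1+|\zeta-\xi|)^{-M}.$$
Hence $\|H\|_p\lesssim\|c\|_p$. Outside the ball $B=\{|\zeta|\le2\sqrt dN\}$, the $L^1$-norm of $H$ is $O(N^{-M}\|c\|_p)$ for every $M$. Also $\|\widehat g\|_\infty\lesssim\|g\|_2\le\sqrt n\|\lambda\|_q$. Therefore
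$$|\langle Tf,\lambda\rangle|=|\langle f,g\rangle|\lesssim\|c\|_p\big(\|\widehat g\|_{L^q(B)}+N^{-M}\|\lambda\|_q\big). \tag{8}$$

Choose $\varphi\in C_c^\infty(\mathbb R^d)$ with $|\widehat\varphi|\ge1/2$ on $B/N$, and put $\varphi_N=N^d\varphi(N\cdot)$. We claim that
$$\|\widehat{\varphi_N}\,\widehat{g_\alpha}\|_q\lesssim v_\alpha^{1/2-1/q}\|(\lambda_{\alpha,m})_m\|_q .$$
For $q=2$ this follows from Plancherel's theorem. For $q=\infty$ it follows from Lemma 3.3 and the rapid decay of $\widehat\varphi$. Interpolation gives the claim.

Since $t\gtrsim1/N$, the functions $\varphi_N*g_\alpha$ satisfy the support conditions of (7). Consequently
$$\|\widehat g\|_{L^q(B)}\lesssim t^{\frac dq-\frac{d-1}2-\varepsilon}\,t^{\frac{d+1}2(\frac12-\frac1q)}\|\lambda\|_q=t^{e(p)-\varepsilon}\|\lambda\|_q .$$
By (8), duality and summation over the dyadic levels,
$$\|R_{\Upsilon_N}\|_{p\to p}\lesssim\sum_{1/N\lesssim t\le1}t^{e(p)-\varepsilon}.$$
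This proves both assertions for $1<p\le p_c$. Since $p_*<p_c$, interpolation between $p_c$ and $2$ covers the remaining exponents. ∎

## IV. Conclusion

On a domain with a curved patch, no ordering or alternative orthogonalization avoids the loss of sparsity anticipated in [1]. For smooth interior domains and tensor-product or total-degree spaces, the least possible loss has order $s^{-1/(d-1)}$ in the range $s\le c\,s_N$. A polynomial basis obtained from one polar decomposition attains it.

The results are asymptotic in $N$ for fixed $d$. The upper bounds do not cover hyperbolic crosses or domains touching the faces of the cube, and Theorem 2.3(b) leaves open degenerate curvature when $d\ge3$ and $1<p<2$. We have not estimated the coherence constant $\theta$ of [1] for $\Upsilon_N$, which a sample complexity bound for this basis would require.
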